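# The Price of Per-Coordinate Scale-Free Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much an algorithm for online linear optimization loses by not knowing in advance the magnitudes of the coordinates of the loss vectors. On a box, scale-free algorithms lose only a constant factor in regret. We prove that over all compact convex decision sets in $\mathbb R^d$ the factor is $d^{1/3}$, up to logarithms of $d$. On every such set, one scale-free algorithm comes within this factor of the minimax regret for every sequence of magnitudes, and on some polytopes no algorithm does better. If the magnitudes of each loss vector are revealed just before the decision, the factor is $d^{1/4}$.

## 1 Introduction

In Online Linear Optimization (OLO), each round consists of a decision $w_t$ in a convex set $K\subset\mathbb R^d$, followed by an adversarial loss vector $\ell_t$. The algorithm pays $\langle\ell_t,w_t\rangle$. Its regret is the amount by which its total payment exceeds that of the best fixed decision.

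Orabona and Pál [17] studied algorithms that need no information about the size of the losses. Their algorithms are **scale-free**: multiplying all losses by a positive constant changes no decision. They compared these algorithms with a demanding lower bound, which holds for every prescribed sequence of norms and so applies even to a learner who is told the norms beforehand. They also observed that on a product set each factor can be learned separately.

On a box with side lengths $D_i$, these results fit together. The per-coordinate algorithm has regret $O\big(\sum_iD_i(\sum_t\ell_{t,i}^2)^{1/2}\big)$, and a learner who is told every magnitude $|\ell_{t,i}|$ in advance can improve on this only by a constant factor. It is worth essentially nothing to know which features will occur, when, and at what scale.

We ask what this knowledge is worth on an **arbitrary** compact convex set. Let $V(A)$ be the minimax regret of a learner who knows the array of magnitudes $A=(|\ell_{t,i}|)$ and lacks only the signs. No regret bound that depends only on $A$ can be smaller than $V(A)$. We look for the smallest factor $p$ such that, on every $K$, an algorithm without this knowledge guarantees regret at most $p\,V(A)$ on all sequences. We call $p$ the *price*.

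Earlier results cover special geometries. AdaGrad [4] and the algorithms of McMahan and Streeter [14] compete with the best diagonal regularizer on boxes. On general sets, the competitive ratio in [14] depends on how well the set is approximated by a box. Levy and Duchi [13] prove minimax optimality of diagonal methods on orthosymmetric, quadratically convex sets. Follow The Regularized Leader (FTRL) with a suitable regularizer is near-optimal in much greater generality [19, 9], but there the set of possible losses is fixed and known.

The closest work is ZigZag [8], whose regret is bounded, up to logarithms of the horizon, by the UMD constant of a norm times an empirical Rademacher complexity. That complexity is at most $V(A)$, and John's theorem bounds the UMD constant by $\sqrt d$. This is the best general factor that we can extract from the literature; see Table 1.

| Result | Decision sets | $\lvert\ell_t\rvert$ seen before deciding | Ratio to $V(A)$ |
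|---|---|---|---|
| Per-coordinate methods [4, 14, 17] | Boxes | No | $O(1)$ |
| ZigZag [8] | Norm balls | Yes | $\sqrt d\,\operatorname{polylog}T$ |
| **Theorem 1** | Any compact convex | No | $O(d^{1/3}\log^{9/2}d)$ |
| **Theorem 3**, any algorithm | A polytope | No | $\Omega(d^{1/3})$ |
| **Theorem 4** | Any compact convex | Yes | $O(d^{1/4}\log^{7/2}d)$ |
| **Theorem 4**, any algorithm | A polytope | Yes | $\Omega((d/\log d)^{1/4})$ |

*Table 1. Regret relative to a learner who knows all magnitudes in advance.*

We determine the price up to logarithmic factors. In Section 3 we give a scale-free algorithm, List FTRL, with price $\widetilde O(d^{1/3})$ at all horizons simultaneously. In Section 5 we show that the exponent is optimal. In particular, the guarantee available on boxes cannot be extended to all convex sets by any algorithm. In Section 6 we show that seeing $|\ell_t|$ just before round $t$ lowers the optimal exponent to $1/4$.

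The main tool, proved in Section 4, is a theorem about convex sets. A list of about $e^{2P}$ diagonal quadratic regularizers serves all comparators and all per-coordinate scales at once, within a factor $\widetilde O(\sqrt{d/P})$ of the Gaussian width. Choosing from the list online costs a factor $P$, and the two costs balance at $P\approx d^{1/3}$.

Our results concern regret and not running time. List FTRL runs $\exp(\widetilde O(d^{1/3}))$ copies of FTRL, and we do not give an efficient construction of the list.

## 2 Notation and Preliminaries

Throughout, $d\ge2$ and $K\subset\mathbb R^d$ is non-empty, compact and convex. We put
$$H=10d^2,\qquad \Lambda=\ln H .$$
The letter $C$ denotes absolute constants that may change from line to line. Absolute values and inequalities between vectors are coordinatewise, and $\odot$ is the coordinatewise product. For $Q\in(0,\infty)^d$ we write $\|w\|_Q^2=\sum_iQ_iw_i^2$ and $\|\ell\|_{1/Q}^2=\sum_i\ell_i^2/Q_i$.

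The regret after $T$ rounds is
$$\operatorname{Regret}_T=\max_{u\in K}\sum_{t=1}^T\langle\ell_t,w_t-u\rangle .$$
It suffices to consider deterministic algorithms, since playing $\mathbf E\,w_t$ preserves the expected regret on every fixed sequence. Coordinates that are constant on $K$ do not affect the regret. In the upper bounds we delete them, and use only that at most $d$ coordinates remain.

**The Benchmark.** A *profile* is a sequence $A=(a_1,\dots,a_T)$ of vectors in $\mathbb R_+^d$. The profile of a loss sequence is $(|\ell_1|,\dots,|\ell_T|)$. We define
$$V(A)=\inf_{\text{algorithms}}\ \max_{|\ell_1|=a_1,\dots,|\ell_T|=a_T}\operatorname{Regret}_T ,$$
where the algorithm may depend on $A$.

For $\sigma\in\mathbb R^d_+$ and a standard Gaussian vector $g$, let $W(\sigma)=\mathbf E\max_{u\in K}\langle g,\sigma\odot u\rangle$. With a profile we associate
$$\sigma_i(A)=\Big(\sum_ta_{t,i}^2\Big)^{1/2},\qquad \Delta(A)=\max_{u,v\in K}\Big(\sum_t\langle a_t,|u-v|\rangle^2\Big)^{1/2},$$
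$$\Gamma(A)=\max\{\Delta(A),\,W(\sigma(A))\}.$$
The next two propositions and Lemma 1 are proved in Appendix A.

**Proposition 1 (Gaussian Width).**
1. *$W$ is subadditive, positively homogeneous, and non-decreasing in each coordinate.*
2. *$\|\sigma\odot(u-v)\|_2\le\sqrt{2\pi}\,W(\sigma)$ for all $u,v\in K$.*
3. *For every $\varepsilon>0$, the set $\sigma\odot K$ has a partition into at most $\exp(CW(\sigma)^2/\varepsilon^2)$ cells of Euclidean diameter at most $\varepsilon$.*

**Proposition 2 (Statistics vs. Minimax Regret).** *Every profile satisfies $\Delta(A)\le\sqrt8\,V(A)$ and $W(\sigma(A))\le2\sqrt{\ln(2d)}\,V(A)$. Hence $\Gamma(A)\le C\sqrt\Lambda\,V(A)$.*

**Information Theory.** We write $\mathrm{KL}$ for relative entropy, also called divergence, and $I$ for mutual information. Besides the chain rule, data processing and Pinsker's inequality, we use the following standard facts for finitely supported distributions, together with their conditional versions:
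$$\mathbf E\,\mathrm{KL}\big(\operatorname{law}(Y\mid X)\,\|\,\nu\big)=I(X;Y)+\mathrm{KL}\big(\operatorname{law}(Y)\,\|\,\nu\big),\tag{1}$$
$$\mathbf E_\mu\ln U\le \mathrm{KL}(\mu\|\nu)+\ln\mathbf E_\nu U\qquad\text{for }U>0,\tag{2}$$
$$\sum_kI(X_k;Y)\le I(X_1,\dots,X_q;Y)\qquad\text{for independent }X_1,\dots,X_q.\tag{3}$$

**FTRL with Known Penalties.** We use the usual bound for composite FTRL; cf. [20].

**Lemma 1 (FTRL).** *Let $c\in K$ and $Q\in(0,\infty)^d$. Let $g_t\in\mathbb R^d$, and let $p_t:K\to\mathbb R$ be continuous and convex. If $w_t$ minimizes $\frac12\|w-c\|_Q^2+\sum_{s<t}\langle g_s,w\rangle+\sum_{s\le t}p_s(w)$ over $K$, then for all $u\in K$,*
$$\sum_{t=1}^T\big(\langle g_t,w_t-u\rangle+p_t(w_t)-p_t(u)\big)\le\frac12\|u-c\|_Q^2+\frac12\sum_{t=1}^T\|g_t\|_{1/Q}^2 .$$

## 3 List FTRL

The bound for a single diagonal regularizer can exceed $V(A)$ by a factor of order $\sqrt d$, even when it is tuned to $A$. For example, let $K$ be the segment between $\pm(1,\dots,1)$, and let $\ell_t=\pm e_t$ for $t\le d$. The problem is one-dimensional and $V(A)=O(\sqrt d)$. Yet for any $c$ and $Q$, the right-hand side of Lemma 1 is at least $d$ at one endpoint. The following theorem shows that a list of regularizers does better on every decision set.

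**Theorem 2 (Short Lists).** *Suppose no coordinate is constant on $K$, and let $P\ge1$. There are pairs $(c^k,Q^k)\in K\times(0,\infty)^d$, $k=1,\dots,N$, with $\ln N\le2P+2\Lambda$, such that for every $u\in K$ and every $\sigma\in\mathbb R_+^d$ with $W(\sigma)\le1$,*
$$\min_k\Big(\|u-c^k\|_{Q^k}^2+\|\sigma\|_{1/Q^k}^2\Big)\le\rho,\qquad\text{where }\rho=C\Lambda^6\big(1+\sqrt{d/P}\big).$$

We prove it in Section 4. Fix the list for $P=d^{1/3}\Lambda^4$, fix a point $w_0\in K$, and let
$$z_t(w)=\langle\ell_t,w-w_0\rangle,\qquad f_t(w)=z_t(w)+\tfrac12z_t(w)^2 .$$

The *inner algorithm* is intended for sequences with $\Gamma\le1$. It runs $N$ copies of FTRL. Copy $k$ produces $w_t^k$ as in Lemma 1, with the pair $(c^k,Q^k)$, no penalties, and $g_t=\nabla f_t(w_t^k)$. The decision $w_t$ is the average of the points $w_t^k$ with weights proportional to $\prod_{s<t}(1-z_s(w_s^k)/2)$. These are the weights of Prod [3], and the use of a quadratic surrogate for the copies follows MetaGrad [6].

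*List FTRL* maintains a scale $G$, initially zero. It plays $w_0$ while $G=0$, and otherwise runs the inner algorithm on the losses $\ell_t/G$. After round $t$ it computes $\Gamma_t=\Gamma(|\ell_1|,\dots,|\ell_t|)$. If $\Gamma_t>G$, it sets $G=2\Gamma_t$ and restarts the inner algorithm. Our main result is the following.

**Theorem 1 (Regret Bound).** *List FTRL is scale-free. For every $T$ and every loss sequence, with profile $A$,*
$$\operatorname{Regret}_T\le Cd^{1/3}\Lambda^4\,\Gamma(A)\le Cd^{1/3}\Lambda^{9/2}\,V(A).$$

### 3.1 Proof of Regret Bound for List FTRL

**Lemma 2 (Known Scale).** *If $\Gamma(A)\le1$, the inner algorithm has regret at most $2\ln N+2\rho+\frac12$.*

*Proof.* Since $\Delta(A)\le1$, we have $|z_t|\le1$ on $K$ and $\sum_tz_t(u)^2\le1$ for each $u\in K$. The total weight starts at $N$, and in round $t$ it is multiplied by $1-z_t(w_t)/2\le e^{-z_t(w_t)/2}$. Also $\ln(1-z/2)\ge-z/2-z^2/4$ for $|z|\le1$. Comparing the total weight with the weight of copy $k$ gives
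$$\sum_tz_t(w_t)\le2\ln N+\sum_tf_t(w_t^k).$$

Given $u$, take the index $k$ that Theorem 2 provides for $u$ and $\sigma(A)$. The function $f_t$ is convex, and $|\nabla f_t|\le2|\ell_t|$ on $K$. By Lemma 1,
$$\sum_tf_t(w_t^k)\le\sum_tf_t(u)+\tfrac12\|u-c^k\|_{Q^k}^2+2\|\sigma(A)\|_{1/Q^k}^2\le\sum_tz_t(u)+\tfrac12+2\rho .\qquad\square$$

**Lemma 3 (Unknown Scale).** *If an inner algorithm has regret at most $R$ whenever $\Gamma\le1$, then its restarted version is scale-free and has regret at most $(4R+2)\Gamma_T$.*

*Proof.* The statistic $\Gamma$ is positively homogeneous. So rescaling the losses changes neither the restart times nor the vectors $\ell_t/G$.

Deleting rounds cannot increase $\Gamma$. Hence, in an epoch with scale $G$, the rounds that do not trigger a restart contribute at most $RG$. This also holds for $G=0$. A round $t$ that triggers a restart contributes at most $\Gamma_t$, which is half the new scale. The positive scales at least double and never exceed $2\Gamma_T$, so their sum is at most $4\Gamma_T$. $\square$

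For our choice of $P$, both $\ln N$ and $\rho$ are at most $Cd^{1/3}\Lambda^4$. Theorem 1 now follows from Lemmas 2 and 3 and Proposition 2.

## 4 Short Lists of Regularizers

We build the list greedily. Given a distribution on the pairs $(\sigma,u)$ that are not yet served, we move to a distribution within divergence $P$ whose coordinatewise moments are hard to change any further. These moments define the next regularizer.

Making a distribution well behaved at a small cost in entropy is the idea behind pinning and correlation rounding [15, 1, 5]. Our reweighting by random coordinates is related to the sifting argument of Kelley and Meka [10]. The factor $\sqrt{d/P}$ also appears in the moment inequality of Latała and Nayar [11]. We use no results from these papers.

### 4.1 Stable Distributions

Let $\psi(z)=z-1-\ln z\ge0$ and $\delta=1/(500\Lambda)$. Consider a finitely supported distribution $\alpha$ of $x\in[1/H,H]^n$ and a finitely supported distribution $\beta$ of $y\in\mathbb R^n$. Let $h_i$ be functions of $y$ with values in $[1/H,H]$ and with $y_i^2\le h_i\le y_i^2+\delta$.

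We call $(\alpha,\beta)$ *$\lambda$-stable* if, for all distributions $\alpha'$ and $\beta'$ on the respective supports,
$$\sum_i\psi(\mathbf E_{\alpha'}x_i)\le\lambda\,\mathrm{KL}(\alpha'\|\alpha),\qquad\sum_i\psi(\mathbf E_{\beta'}h_i)\le\lambda\,\mathrm{KL}(\beta'\|\beta),\tag{4}$$
$$\|\mathbf E_{\beta'}y\|_2^2\le\lambda\,\mathrm{KL}(\beta'\|\beta).\tag{5}$$
In particular $\mathbf E_\alpha x_i=1$.

We use (4) through two consequences. Let $m_i$ be the means of the $x_i$ under a distribution at divergence $\kappa$ from $\alpha$, or the means of the $h_i$ under a distribution at divergence $\kappa$ from $\beta$. Since $z\le2+2\psi(z)$ always, and $\psi(z)\ge1/6$ for $z\le1/2$,
$$\sum_i\phi_im_i\le2\sum_i\phi_i+2\lambda\kappa\quad\text{for }\phi\in[0,1]^n,\qquad\#\{i:m_i<1/2\}\le6\lambda\kappa.\tag{6}$$

The next lemma says that some single weight vector $x$ distinguishes many vectors $y$. This remains true when $x$ and $y$ are so sparse that their supports rarely overlap.

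**Lemma 4 (Stability Forces Entropy).** *Let $(\alpha,\beta)$ be $\lambda$-stable and let $b\ge1$. Suppose that for each $x$ in the support of $\alpha$, the support of $\beta$ has a partition into at most $e^b$ cells such that*
$$\sum_ix_i(y_i-y_i')^2\le\delta^3n\qquad\text{whenever }y,y'\text{ share a cell.}\tag{7}$$
*Then $\lambda b\ge\delta^5n/(12\Lambda)$.*

*Proof.* Put
$$\eta=\delta^3,\qquad M=\delta^{-1/2},\qquad q=\lceil b/\delta^2\rceil,\qquad\kappa=6q\Lambda .$$
Then $b\le\kappa\le12b\Lambda/\delta^2$. It suffices to derive a contradiction from the assumption $\lambda\kappa\le\eta n$.

*Step 1: moderate coordinates carry little of the second moment.* We claim that
$$\sum_i\mathbf E_\mu\big[h_i\mathbf 1\{|y_i|\le M\}\big]\le13\delta n\qquad\text{whenever }\mathrm{KL}(\mu\|\beta)\le\kappa.\tag{8}$$

Draw $x\sim\alpha$ and $y\sim\mu$ independently. Then draw $y'$ from $\mu$ conditioned on the cell of $y$ in the partition for $x$. The vector $y'$ is independent of $x$, so $I(x,y;y')=I(y;y'\mid x)\le b$. It follows that $I(y;y')\le b$ and $I(x;y,y')=I(x;y'\mid y)\le b$.

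Let $\tau$ clip every coordinate to $[-1,1]$. By (1) and (6), the expected number of $i$ with $\mathbf E[x_i\mid y,y']<1/2$ is at most $6\lambda b$. Each of them contributes at most $4$ to $\|\tau(y)-\tau(y')\|_2^2$. By (7), the other coordinates contribute at most $2\eta n$ in total. Thus
$$\mathbf E\|\tau(y)-\tau(y')\|_2^2\le26\eta n .$$

By (1) and (5), $\mathbf E\|\mathbf E[y\mid y']\|_2^2\le\lambda(b+\kappa)\le2\eta n$. By (6), $\mathbf E\|y\|_2^2\le4n$. The Cauchy–Schwarz inequality now gives
$$\mathbf E\langle y,\tau(y)\rangle=\mathbf E\big\langle\mathbf E[y\mid y'],\tau(y')\big\rangle+\mathbf E\langle y,\tau(y)-\tau(y')\rangle\le(\sqrt2+\sqrt{104})\sqrt\eta\,n\le12\sqrt\eta\,n .$$
Since $h_i\mathbf 1\{|y_i|\le M\}\le My_i\tau(y)_i+\delta$ and $M\sqrt\eta=\delta$, this proves (8).

*Step 2: a coupling in which $x$ and $y$ overlap.* We now define new random variables. Write $\bar x=\sum_ix_i$. The event $\{\bar x\ge n/2\}$ has $\alpha$-probability at least $1/(2H)$, because $\mathbf E_\alpha\bar x=n$ and $\bar x\le Hn$.

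- Draw $x$ from $\alpha$ conditioned on this event.
- Given $x$, draw independent indices $j_0,j_1,\dots,j_q$, each equal to $i$ with probability $x_i/\bar x$.
- Let $\beta_k$ be the distribution whose density with respect to $\beta$ is proportional to $h_{j_1}\cdots h_{j_k}$. Draw $y$ from $\beta_q$. The index $j_0$ is not used here.
- Draw $y'$ afresh from the conditional law of $y$ given only $x$ and the cell of $y$.

Every $\beta_k$ has density at most $H^{2q}$, so $\mathrm{KL}(\beta_k\|\beta)\le\kappa$. The probabilities $x_i/\bar x$ lie between $1/(nH^2)$ and $2H/n$. Hence, given any $q$ or fewer of the indices, the law of $x$ has density at most $2H(2H^3)^q\le H^{6q}$ with respect to $\alpha$, and its divergence is also at most $\kappa$.

Consequently, if $\phi\in[0,1]^n$ is a function of indices other than $j_k$, conditioning on those indices and applying (6) gives
$$\mathbf E\,\phi_{j_k}\le\frac2n\mathbf E\sum_i\phi_ix_i\le\frac4n\mathbf E\sum_i\phi_i+4\eta.\tag{9}$$

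*Step 3: $y$ and $y'$ differ at the sampled index.* Write $j=j_q$. Given the indices, the probability of $|y_j|\le M$ equals $\phi_j$, where
$$\phi_i=\frac{\mathbf E_{\beta_{q-1}}[h_i\mathbf 1\{|y_i|\le M\}]}{\mathbf E_{\beta_{q-1}}h_i}.$$
By (6) and (8), $\sum_i\phi_i\le26\delta n+6\eta n$. So (9) gives $\Pr[|y_j|\le M]\le132\delta$.

Next take $\phi_i=\beta_q(|y_i|>M/2)\le4\delta\,\mathbf E_{\beta_q}h_i$. By (6), $\sum_i\phi_i\le16\delta n$. So (9) gives $\Pr[|y_{j_0}|>M/2]\le68\delta$.

The pairs $(x,y)$ and $(x,y')$ have the same law, and $j_0$ is independent of $y$ given $x$. Therefore the divergence of the law of $(x,j,y')$ from the law of $(x,j_0,y)$ is $I(j;y'\mid x)$. By (3) and the symmetry among $j_1,\dots,j_q$,
$$I(j;y'\mid x)\le\frac1qI(j_1,\dots,j_q;y'\mid x)\le\frac bq\le\delta^2 .$$
The middle inequality holds because, given $x$, the vector $y'$ depends on the indices only through the cell. Pinsker's inequality yields $\Pr[|y'_j|>M/2]\le69\delta$.

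When $|y_j|>M$ and $|y_j'|\le M/2$, we have $(y_j-y'_j)^2\ge y_j^2/4\ge h_j/8$, where $h_j=h_j(y)$. Thus
$$\Pr\big[(y_j-y_j')^2\ge h_j/8\big]\ge1-201\delta.\tag{10}$$

*Step 4: this reveals too much about the index.* The normalizing constant of $\beta_q$ is $Z=\prod_{k=1}^q\mathbf E_{\beta_{k-1}}h_{j_k}$. Each factor is at least $1/H$. By (6) and (9), it is below $1/2$ with probability at most $28\eta$. Hence $-\mathbf E\ln Z\le q(\ln2+28\eta\Lambda)\le q$.

Given $(x,y)$, the vector $y'$ is independent of the indices. By (3), (1) and symmetry,
$$I(j;y,y'\mid x)=I(j;y\mid x)\le\frac1q\mathbf E\,\mathrm{KL}(\beta_q\|\beta)=\mathbf E\ln h_j-\frac1q\mathbf E\ln Z\le\mathbf E\ln h_j+1 .$$

Let $U_i=h_i/H+(y_i-y_i')^2/\eta$. By (7), $\sum_i(x_i/\bar x)U_i\le3$. Apply (2) to the law of $j$ given $(x,y,y')$, with reference law $x/\bar x$, and take expectations. Together with the last display, this gives
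$$\mathbf E\ln(U_j/h_j)\le1+\ln3 .$$
On the other hand, $U_j/h_j\ge1/H$ always, and (10) implies
$$\mathbf E\ln(U_j/h_j)\ge(1-201\delta)\ln\frac1{8\eta}-201\delta\Lambda\ge\frac12\cdot16-\frac12 .$$
This is a contradiction. $\square$

### 4.2 Proof of Theorem 2

The statement is invariant under translating $K$, and under rescaling coordinates with the corresponding changes to $\sigma$ and $Q$. We may therefore assume that $K$ projects onto $[0,1]$ in every coordinate. By Proposition 1, $W(\sigma)\le1$ then implies $\sigma_i\le\sqrt{2\pi}$.

Consider the set of pairs $(\sigma,u)$ with $W(\sigma)\le1$ and $u\in K$. Let $\Omega$ contain one such pair from every cube of a grid of side $1/d$ that meets this set. Then $|\Omega|\le(3d+1)^{2d}$. Write
$$F_{c,Q}(\sigma,u)=\|u-c\|_Q^2+\|\sigma\|_{1/Q}^2 .$$

**Lemma 5 (One Regularizer).** *For every distribution $\nu_0$ on $\Omega$, there are $c\in K$, $Q\in[1/(4d),4d]^d$, and a distribution $\nu$ with*
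$$\mathrm{KL}(\nu\|\nu_0)\le P\qquad\text{and}\qquad\mathbf E_\nu F_{c,Q}\le\rho_0:=C\Lambda^6\big(1+\sqrt{d/P}\big).$$

*Proof.* Let $\lambda=2d\Lambda/P$ and $\xi=1/d^2$. For a distribution $\mu$ on the support of $\nu_0$, and parameters $\theta=(c,v,s)$ with $c\in\mathbb R^d$ and $v,s\in(0,\infty)^d$, define
$$J(\mu,\theta)=\lambda\,\mathrm{KL}(\mu\|\nu_0)+\sum_i\left(\frac{\mathbf E_\mu(u_i-c_i)^2+\xi}{v_i}+\ln v_i+\frac{\mathbf E_\mu\sigma_i^2+\xi}{s_i}+\ln s_i\right).$$
For fixed $\mu$, the optimal parameters are
$$c=\mathbf E_\mu u\in K,\qquad v_i=\operatorname{Var}_\mu u_i+\xi\in[\xi,1],\qquad s_i=\mathbf E_\mu\sigma_i^2+\xi\in[\xi,10].$$
The resulting value is continuous in $\mu$, so $J$ has a global minimizer $(\nu,\theta)$. From now on $c,v,s$ denote its parameters. Comparison with $\mu=\nu_0$ gives $\lambda\,\mathrm{KL}(\nu\|\nu_0)\le2d\Lambda$, that is, $\mathrm{KL}(\nu\|\nu_0)\le P$.

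Set $Q_i=\sqrt{s_i/v_i}$ and $\gamma_i=\sqrt{s_iv_i}$. Then $Q$ is in the stated range and $\mathbf E_\nu F_{c,Q}\le2\sum_i\gamma_i$. It remains to bound this sum.

*The minimizer is stable.* Define
$$x_i=\frac{\sigma_i^2+\xi}{s_i},\qquad y_i=\frac{u_i-c_i}{\sqrt{v_i}},\qquad h_i=y_i^2+\frac\xi{v_i}.$$
Both $x_i$ and $h_i$ lie in $[1/H,H]$. The function $J(\cdot,\theta)$ is $\lambda\,\mathrm{KL}(\cdot\|\nu_0)$ plus an affine function. Its minimizer $\nu$ is therefore a Gibbs distribution, and $J(\mu,\theta)=J(\nu,\theta)+\lambda\,\mathrm{KL}(\mu\|\nu)$. Global minimality gives
$$J(\mu,\theta)-J(\mu,\theta')\le\lambda\,\mathrm{KL}(\mu\|\nu)\qquad\text{for all }\mu,\theta'.$$

Obtain $\theta'$ from $\theta$ by re-optimizing for $\mu$ only $s$, only $v$, or only $c$. The left-hand side becomes, respectively,
$$\sum_i\psi(\mathbf E_\mu x_i),\qquad\sum_i\psi(\mathbf E_\mu h_i),\qquad\sum_i(\mathbf E_\mu y_i)^2 .$$
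All terms are non-negative. Moreover, any change of a marginal of $\nu$ extends to a change of $\nu$ with the same divergence, by keeping the conditional law. So for every set $B$ of coordinates with $v_i\ge\xi/\delta$, the laws of $(x_i)_{i\in B}$ and $(y_i)_{i\in B}$ under $\nu$ form a $\lambda$-stable pair.

*Bounding the sum.* The coordinates with $v_i<\xi/\delta$ contribute at most $\sqrt{10/\delta}\le C\sqrt\Lambda$ to $\sum_i\gamma_i$. Since $\xi\le\gamma_i\le4$, the others split into at most $2\Lambda$ classes of the form $\gamma\le\gamma_i<2\gamma$. Fix a non-empty class $B$, of size $n$.

Let $\tilde\sigma_i=(\sigma_i^2+\xi)^{1/2}$ for $i\in B$, and $\tilde\sigma_i=0$ otherwise. As $\tilde\sigma_i\le\sigma_i+1/d$ and $K\subset[0,1]^d$, we have $W(\tilde\sigma)\le2$. Also,
$$\sum_{i\in B}x_i(y_i-y_i')^2\le\gamma^{-2}\|\tilde\sigma\odot(u-u')\|_2^2 .$$
Part 3 of Proposition 1 therefore supplies partitions satisfying (7), with $b=C/(\delta^3n\gamma^2)$.

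To check that $b\ge1$, take $\sigma$ and $u$ independent with their marginal laws under $\nu$. By part 2 of Proposition 1,
$$n\gamma^2\le\sum_{i\in B}s_iv_i\le\mathbf E\|\tilde\sigma\odot(u-c)\|_2^2+10d\xi\le8\pi+5 .$$
So $b\ge1$ once $C\ge1$. Lemma 4 now gives $(n\gamma)^2\le C\lambda\Lambda/\delta^8\le C\lambda\Lambda^9$. Summing over the classes,
$$\sum_i\gamma_i\le C\sqrt\Lambda+C\sqrt\lambda\,\Lambda^{11/2}\le C\Lambda^6\big(1+\sqrt{d/P}\big).\qquad\square$$

*Proof of Theorem 2.* Say that $(c,Q)$ *serves* the points of $\Omega$ at which $F_{c,Q}\le2\rho_0$. Apply Lemma 5 with $\nu_0$ uniform on the points not yet served, and let $E$ be the set served by the resulting pair. Markov's inequality gives $\nu(E)\ge1/2$. By data processing,
$$P\ge \mathrm{KL}(\nu\|\nu_0)\ge\nu(E)\ln\frac1{\nu_0(E)}-\ln2 ,$$
so $\nu_0(E)\ge e^{-2P}/4$. Hence all of $\Omega$ is served after $N\le4e^{2P}\ln|\Omega|+1\le e^{2P+2\Lambda}$ steps.

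Finally, an arbitrary pair $(\sigma,u)$ is within $1/d$, in each coordinate, of some $(\sigma',u')\in\Omega$. Since $Q_i$ and $1/Q_i$ are at most $4d$, we have $F_{c,Q}(\sigma,u)\le2F_{c,Q}(\sigma',u')+16$. The theorem follows with $\rho=4\rho_0+16$. $\square$

## 5 Lower Bound

We show that the exponent in Theorem 1 cannot be improved by any algorithm, scale-free or not.

**Theorem 3 (Lower Bound).** *For all $d,T\ge2$ there is a polytope $K\subset[0,1]^d$ such that, for every algorithm, some sequence of $T$ losses with profile $A$ has positive regret and*
$$\operatorname{Regret}_T\ge\frac1C\min\Big\{d^{1/3},\sqrt{T/\ln T}\Big\}\,V(A).$$

Playing a fixed point gives regret at most $\sqrt T\Delta(A)\le\sqrt{8T}\,V(A)$. Theorems 1 and 3 therefore settle all horizons.

**Corollary 1 (The Price).** *The price in dimension $d$ with horizon $T$ is $\min\{d^{1/3},\sqrt T\}$, up to factors polylogarithmic in $d$.*

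### 5.1 The Decision Set

We label a binary tree of depth $n$ with nearly disjoint sets of size $r$, in the spirit of the designs of Nisan and Wigderson [16]. The profile will identify a path in the tree. This is very useful to a learner who knows the profile in advance.

The coordinates are the $nr^2$ triples in $[n]\times[r]\times[r]$. For every binary string $e$ of length $s\in[n]$, choose an independent uniformly random function $\varphi_e:[r]\to[r]$, and put
$$S_e=\{(s,i,\varphi_e(i)):i\in[r]\}.$$
For a leaf $\omega\in\{0,1\}^n$, write $\omega_{<s}$ and $\omega_{\le s}$ for its prefixes, and define
$$u^\omega=\sum_{s=1}^n\mathbf 1_{S_{\omega_{\le s}}},\qquad b_s^\omega=\mathbf 1_{S_{\omega_{<s}0}}+\mathbf 1_{S_{\omega_{<s}1}} .$$
The vector $b_s^\omega$ depends only on $\omega_{<s}$. Let $K$ be the convex hull of the vectors $u^\omega$.

Define the accidental overlaps $o_s(\omega,\omega')\ge0$ by
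$$\langle b_s^\omega,u^{\omega'}\rangle=r\,\mathbf 1\{\omega'_{<s}=\omega_{<s}\}+o_s(\omega,\omega').$$
Given the functions along $\omega'$, the sum $\sum_so_s(\omega,\omega')$ counts successes in at most $2nr$ independent trials of probability $1/r$. By Chernoff's bound, it exceeds $12n$ with probability at most $2^{-12n}$. There are $4^n$ pairs of leaves, so we can fix the sets to satisfy
$$\sum_{s=1}^no_s(\omega,\omega')\le12n\qquad\text{for all }\omega,\omega'.\tag{11}$$

**Lemma 6 (Informed Learner).** *Fix a leaf $\omega$. Suppose a profile $A$ consists of $n$ groups of at most $m$ rounds each, and $a_t\le b_s^\omega/m$ in group $s$. Then*
$$V(A)\le24n+2r\sqrt{2n\ln(n+1)/m}.$$

*Proof.* Use $n+1$ experts: the vector $u^\omega$, and the vectors of the leaves obtained by flipping one bit of $\omega$. There are at most $nm$ rounds, and the losses of the experts lie in $[-2r/m,2r/m]$. Hedge [2, Theorem 2.2] has regret at most $(4r/m)\sqrt{nm\ln(n+1)/2}$ against them.

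Let $\omega'$ first differ from $\omega$ in bit $k$, and let $\omega''$ be $\omega$ with that bit flipped. The vectors $u^{\omega'}$ and $u^{\omega''}$ agree on levels $s\le k$. By (11), their total losses differ by at most
$$\sum_{s>k}\big(o_s(\omega,\omega')+o_s(\omega,\omega'')\big)\le24n.\qquad\square$$

### 5.2 Proof of Theorem 3

Take $r=n\ge96$ and $m=\lceil8n\ln(n+1)\rceil$. The adversary constructs a leaf $\omega$ in $n$ phases. In phase $s$ the prefix $\omega_{<s}$ is already fixed, and the adversary responds to $w_t$ as follows.

- If $\langle b_s^\omega,w_t\rangle<r/2$ and the phase has had fewer than $m$ rounds, it plays $\ell_t=-b_s^\omega/m$. We call this a *small* round.
- Otherwise it picks a child $e$ of $\omega_{<s}$ that maximizes $\langle\mathbf 1_{S_e},w_t\rangle$ and plays $\ell_t=\mathbf 1_{S_e}$. It lets $\omega_{\le s}$ be the other child and ends the phase. We call this a *large* round.

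*The regret of the algorithm.* We compare with $u^\omega$. Each small round contributes at least $r/(2m)$. In the large round $u^\omega$ loses $o_s(\omega,\omega)$. The algorithm's loss in that round is non-negative, and it is at least $r/4$ unless there were $m$ small rounds. So phase $s$ contributes at least $r/4-o_s(\omega,\omega)$, and by (11),
$$\operatorname{Regret}\ge n^2/4-12n\ge n^2/8 .$$

*The benchmark.* A learner designed for the resulting profile can treat the two kinds of rounds separately, and its regret is at most the sum of the two regrets. On the small rounds, Lemma 6 gives regret at most $25n$.

The sets played in the large rounds belong to the siblings of the nodes on the path $\omega$. Any leaf passes through at most one of these siblings. By (11), every vertex of $K$ therefore has total mass at most $r+12n=13n$ on those sets. Whatever the signs, playing a fixed vertex in the large rounds gives regret at most $26n$. Hence $V(A)\le51n$, and
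$$\operatorname{Regret}\ge\frac n{408}\,V(A).$$

The construction uses $n^3$ coordinates and at most $n(m+1)\le Cn^2\ln n$ rounds. Choose the largest $n$ that fits within $d$ and $T$, and pad with zeros. If no $n\ge96$ fits, the minimum in the theorem is bounded by a constant. The claim then follows from the definition of $V$, with $K=[0,1]^d$ and any non-zero profile. $\square$

## 6 Revealed Magnitudes

In supervised learning the features are seen before the prediction, and normalized algorithms such as [18] make use of this. With the absolute loss, for example, the loss vector is the feature vector up to a sign. We therefore also consider the protocol in which $a_t=|\ell_t|$ is revealed at the start of round $t$. The benchmark $V(A)$ is unchanged.

**Theorem 4 (Revealed Magnitudes).** *In this protocol, for every $K$ there is a scale-free algorithm that satisfies, for all $T$ and all loss sequences,*
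$$\operatorname{Regret}_T\le Cd^{1/4}\Lambda^{7/2}\,V(A).$$
*Conversely, Theorem 3 holds in this protocol with $(d/\ln d)^{1/4}$ in place of $d^{1/3}$.*

*Proof.* For the upper bound, take the list of Theorem 2 with $P=\sqrt d\,\Lambda^6$. Put $\theta=\sqrt P$ and
$$p_t(w)=\frac\theta2\langle a_t,|w-w_0|\rangle^2 .$$
Copy $k$ runs FTRL as in Lemma 1, with these penalties and $g_t=\ell_t$. As in multi-scale aggregation [7], we charge each copy for the range of its own losses. In round $t$, let $\pi$ be the probability vector with
$$\pi_k\propto\exp\Big(-\theta\sum_{s<t}\big(z_s(w_s^k)+p_s(w_s^k)\big)\Big).$$

We claim that some $w_t\in K$ satisfies, for all $\ell$ with $|\ell|=a_t$,
$$\langle\ell,w_t-w_0\rangle+\frac1\theta\ln\sum_k\pi_k\exp\big(-\theta\langle\ell,w_t^k-w_0\rangle-\theta p_t(w_t^k)\big)\le0.\tag{12}$$
There are finitely many such $\ell$, and the expression is affine in $w_t$. By the minimax theorem, it suffices to satisfy (12) in expectation for each distribution of $\ell$. Choose $w_t$ to minimize $\langle\mathbf E\ell,\cdot\rangle$ on $K$. By Hoeffding's lemma, the $k$-th exponential has expectation at most
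$$\exp\big(-\theta\langle\mathbf E\ell,w_t^k-w_0\rangle\big)\le\exp\big(-\theta\langle\mathbf E\ell,w_t-w_0\rangle\big).$$
Jensen's inequality now proves the claim.

The inner algorithm plays a point satisfying (12). Summing over $t$, we get for every $k$
$$\sum_tz_t(w_t)\le\frac{\ln N}\theta+\sum_t\big(z_t(w_t^k)+p_t(w_t^k)\big).$$
If $\Gamma(A)\le1$, then $\sum_tp_t(u)\le\theta/2$ for all $u\in K$. Lemma 1 and Theorem 2 then bound the regret by
$$\frac{\ln N}\theta+\frac\theta2+\frac\rho2\le Cd^{1/4}\Lambda^3 .$$
Lemma 3 and Proposition 2 complete the upper bound.

For the lower bound, use the polytope of Section 5.1 with $r=\lfloor\sqrt{n/\ln(n+1)}\rfloor$. There are $n$ rounds. In round $s$ the adversary reveals the magnitudes of
$$\ell_s=\pm\big(\mathbf 1_{S_{\omega_{<s}0}}-\mathbf 1_{S_{\omega_{<s}1}}\big).$$
It chooses the sign so that the algorithm's loss is non-negative, and extends $\omega$ to the child whose set received the minus sign. Then $u^\omega$ loses $-r+o_s(\omega,\omega)$ in round $s$, so the regret is at least $(r-12)n$. Lemma 6 with $m=1$ gives $V(A)\le27n$.

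The construction uses at most $n^2/\ln(n+1)$ coordinates. We can thus take $n$ of order $\min\{T,\sqrt{d\ln d}\}$, which makes $r$ of order $\min\{\sqrt{T/\ln T},(d/\ln d)^{1/4}\}$. The case $r<24$ is handled as at the end of Section 5.2. $\square$

## Appendix A. Proofs for Preliminaries

*Proof of Proposition 1.* As a function on $\mathbb R^d$, $W$ is convex, positively homogeneous, and even in each coordinate. This gives part 1. Restricting the maximum to $\{u,v\}$ gives
$$W(\sigma)\ge\tfrac12\mathbf E|\langle g,\sigma\odot(u-v)\rangle|=\|\sigma\odot(u-v)\|_2/\sqrt{2\pi},$$
which is part 2. Part 3 is Sudakov's inequality [12, Theorem 3.18]: a set of Gaussian width $W$ can be covered by at most $\exp(CW^2/\varepsilon^2)$ Euclidean balls of radius $\varepsilon/2$. $\square$

*Proof of Proposition 2.* The first bound follows the argument of [17, Theorem 3]. Fix $u,v\in K$, and let $\zeta\in\{\pm1\}^d$ be a sign vector of $u-v$. Let $\ell_t=\epsilon_t\,\zeta\odot a_t$, with independent uniform signs $\epsilon_t$. Every algorithm has expected loss zero. Comparing with the better of $u$ and $v$, and using Khinchin's inequality [2, Lemma A.9],
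$$V(A)\ge\frac12\mathbf E\Big|\sum_t\epsilon_t\langle a_t,|u-v|\rangle\Big|\ge\frac1{\sqrt8}\Big(\sum_t\langle a_t,|u-v|\rangle^2\Big)^{1/2}.$$

For the second bound, write $\sigma=\sigma(A)$ and let $\Phi(b)=\mathbf E\max_{u\in K}\sum_i\epsilon_ib_iu_i$. Like $W$, this function is convex, positively homogeneous, and non-decreasing in each $|b_i|$. Give all entries $\ell_{t,i}$ independent uniform signs, and let $L=\sum_t\ell_t$. The coordinates of $L$ are independent and symmetric, and $\mathbf E|L_i|\ge\sigma_i/\sqrt2$. Hence
$$V(A)\ge\mathbf E\,\Phi(|L|)\ge\Phi(\sigma)/\sqrt2 .$$
On the other hand,
$$W(\sigma)=\mathbf E\,\Phi(|g|\odot\sigma)\le\mathbf E\|g\|_\infty\,\Phi(\sigma)\le\sqrt{2\ln(2d)}\,\Phi(\sigma).\qquad\square$$

*Proof of Lemma 1.* Let $\Psi_t$ be the minimum over $K$ of $\frac12\|w-c\|_Q^2+\sum_{s\le t}(\langle g_s,w\rangle+p_s(w))$, so that $\Psi_0=0$. The objective minimized by $w_t$ is $1$-strongly convex with respect to $\|\cdot\|_Q$, and its minimum is at least $\Psi_{t-1}+p_t(w_t)$. Adding $\langle g_t,\cdot\rangle$ and minimizing again gives
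$$\Psi_t\ge\Psi_{t-1}+p_t(w_t)+\langle g_t,w_t\rangle-\tfrac12\|g_t\|_{1/Q}^2 .$$
Sum over $t$, and bound $\Psi_T$ by the value of its objective at $u$. $\square$
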